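# The Square Root in the Radix Heap Bound Is Optimal for Bucket Heaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Mehlhorn, Orlin and Tarjan implemented Dijkstra's algorithm in $O(m+n\sqrt{\log C})$ time on networks with $n$ nodes, $m$ arcs and integer lengths in $[0,C]$. We determine how far their method can be taken. A *bucket heap* inspects distance labels at most two at a time, by comparisons, leading-bit tests and table lookups with power-of-two bucket widths. It may be randomized, and our lower bounds charge nothing for its other computation. Suppose that the number of occupied table cells is polynomial in the peak heap size and $2^{\sqrt{\log C}}$. We show that the best worst-case time of Dijkstra's algorithm with such a heap is

$$\Theta\Big(m+\min\Big\{n\log n,\ m\log\Big(2+\frac{n\sqrt{\log C}}{m}\Big)\Big\}\Big)$$

for all $n\le m\le n(n-1)$ and $C\ge2$. In particular, a bound of the form $O(m+nf(C))$ requires $f(C)=\Omega(\sqrt{\log C})$. The upper bound comes from a new variant of the radix heap. We also consider heaps that may apply arbitrary fixed word instructions to two labels at a time. Under the same space condition, $f(C)$ must still be $(\log C)^{\Omega(1)}$. These are lower bounds for heaps in the stated models, and not for the unrestricted word RAM.

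---

Fast implementations of Dijkstra's algorithm exploit integer arc lengths in two ways. They use a distance label as the address of a bucket, or they pack parts of many labels into one word and process them together. The first four bounds in Table 1 rest on comparisons and buckets, and the last three also use packing.

| # | Due to | Running time |
|---|---|---|
| 1 | Dial [1969] | $O(m+nC)$ |
| 2 | Johnson [1982] | $O(m\log\log C)$ |
| 3 | Fredman and Tarjan [1987] | $O(m+n\log n)$ |
| 4 | Ahuja, Mehlhorn, Orlin and Tarjan [1988] | $O(m+n\sqrt{\log C})$ |
| 5 | Cherkassky, Goldberg and Silverstein [1999] | $O(m+n(\log C)^{1/3+\epsilon})$ expected |
| 6 | Raman [1997] | $O(m+n(\log C)^{1/4+\epsilon})$ expected |
| 7 | Thorup [2004] | $O(m+n\log\log C)$ |

*Table 1. Some implementations of Dijkstra's algorithm.*

The square root in the fourth line arises from balancing the number of levels of a redistributive (or radix) heap against the cost of a deletion from a Fibonacci heap. This leaves open whether a better arrangement of buckets would lower it. In this paper, we show that the square root is inherent in the method.

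Throughout, $n$ and $m$ bound the numbers of nodes and arcs, with $n\le m\le n(n-1)$. Arc lengths are integers in $[0,C]$, with $C\ge2$. Logarithms are binary, and we write

$$\lambda=\sqrt{\log C},\qquad F(n,m,C)=m+\min\{n\log n,\ m\log(2+n\lambda/m)\}.$$

Section 1 defines *bucket heaps* and a space condition that we call *compactness*. We prove that Dijkstra's algorithm needs $\Omega(F)$ time with any compact bucket heap (Theorem 1), and that $O(F)$ is attainable (Theorem 3). Within this class, therefore, the fourth line of Table 1 is the best bound of the form $O(m+nf(C))$, and the second is the best of the form $O(mf(C))$. If decreasing a label may cost $u$ steps, the cost per node is still at least $\lambda/2^{O(u)}$ (Theorem 2). Finally, we allow arbitrary fixed instructions on two labels at a time. For compact heaps of this kind, constant-time decreases still force a cost of $(\log C)^{\Omega(1)}$ per node (Theorem 4), so Thorup's bound is out of their reach.

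The main step is a reduction from predecessor search. A heap need not locate an obsolete label among the other labels, but it cannot know in advance that the label will become obsolete. Our networks replace each label just before it is due, and they do this about $m/n$ times for a constant fraction of the nodes.

We know of no earlier superlinear lower bound for this class of heaps. The decrease-key bounds of Fredman [1999] and of Iacono and Özkan [2014] concern restricted comparison heaps. That of Eenberg, Larsen and Yu [2017] concerns external memory. The closest techniques come from lower bounds for predecessor search (Ajtai [1988], Sen and Venkatesh [2008], Pătraşcu and Thorup [2006]). From that work we borrow the idea of giving different subproblems different ranges of bit positions, and Theorem 4 uses a result of Pătraşcu and Thorup. Theorems 1 and 2 are proved from first principles. Our bounds do not apply to algorithms that avoid scanning nodes in order of distance, such as that of Duan et al. [2025].

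## 1. Bucket Heaps and a Family of Networks

In this section, we define the model and reduce the analysis of a heap to a search problem with one unknown. We illustrate the construction on a small example.

### 1.1. Properties of Bucket Heaps

Dijkstra's algorithm calls INSERT when it first reaches a node, DECREASE when it improves the label of a node, and DELETE-MIN to obtain the next node to scan. The heap receives these calls one at a time, with the names of the nodes concerned. It may depend on $n$, $m$ and $C$. It may use random bits, but must always answer correctly.

Each INSERT or DECREASE supplies a new *label*, which the heap may refer to at any later time. The heap does not see the value of a label. It learns about values only through *probes*, at unit cost. For the lower bounds, its private memory and its computation on what it has learned are free.

A probe *involves* at most two labels $x$ and $y$. Let $z$ be one of $c$, $\pm x+c$ and $\pm x\pm y+c$, where $c$ is any integer chosen by the heap, and $x$ and $y$ were supplied by different calls. A *bucket heap* may make the following probes.

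**B1. Comparison.** Obtain the sign of $z$ and the number of binary digits of $|z|$.

**B2. Leading bit.** Obtain the highest bit position, if any, at which $x$ differs from $y$ or from a nonnegative constant.

**B3. Table access.** Choose a table and a *shift* $i\ge0$. Read the cell with address $\lfloor z/2^i\rfloor$, and optionally overwrite it.

There may be any number of tables. A table either has a cell for every integer, or has length $2^k$ for some $k$, in which case addresses are reduced modulo $2^k$. A cell is *blank* or holds data known to the heap, such as the name of a list. An access reveals the contents of the cell but not its address. Thus the model supplies ideal dictionaries on arbitrary bit fields, as needed for van Emde Boas search.

A heap is *compact* if, for some constant $\kappa$, it never has more than $(M+2^\lambda)^\kappa$ nonblank cells, where $M$ is the largest number of nodes it has held simultaneously so far. Constants in our lower bounds may depend on $\kappa$. Some such condition is needed when $n$ is large. A table with $C^\epsilon$ entries reads a whole label in $O(1/\epsilon)$ probes, and all further work on that label is free.

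The heaps in Sections 1, 2 and 4 of Ahuja et al. [1988] are compact bucket heaps. Every range limit there is a constant or an earlier label plus a constant, so range tests are of type B1. A subbucket number is obtained by a probe of type B3 into a table of $2^{O(\lambda)}$ cells, each holding its own address. The Fibonacci heap on subbucket numbers needs no probes.

### 1.2. The Networks

Fix integers $P\ge2$ and $d\ge1$, and let $N=P^d$. A *layout* consists of widths $W_0=2,W_1,\dots,W_d$ and, for each $r=1,\dots,d$, integer offsets

$$0<p_{r,1}<\dots<p_{r,P}<p_{r,P+1}=W_r$$

and a probability distribution $Q_r$ on the integers. We require two properties.

**L1. Alignment property.** Every $p_{r,j}$ is a multiple of $W_{r-1}$.

**L2. Gap property.** Every value $q$ of $Q_r$ lies in an interval $[p_{r,j}+W_{r-1},\,p_{r,j+1})$. We call this $j$ the *stage* of $q$.

A layout defines a random network, called a *block*. Take a complete $P$-ary tree of height $d$, and give its root a *position* that is a multiple of $W_d$. If a node $\nu$ of height $r$ has position $a(\nu)$, its $j$-th child has position $a(\nu)+p_{r,j}$. By L1, $a(\nu)$ is a multiple of $W_r$, the descendants of $\nu$ have positions in $[a(\nu),a(\nu)+W_r)$, and positions increase in preorder. Join consecutive nodes in preorder by an arc whose length is the difference of their positions. We call this path the *spine*.

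Now add $N$ *sinks*. For each sink independently, let $\nu_d$ be the root and do the following for $r=d,\dots,1$. Draw $q_r$ from $Q_r$, add an arc of length $q_r$ from $\nu_r$ to the sink, and let $\nu_{r-1}$ be the child of $\nu_r$ numbered by the stage of $q_r$. Finally, add an arc of length $q_0=1$ from $\nu_0$ to the sink.

A block has at most $3N$ nodes and at most $4dN$ arcs, counting one arc that joins its spine to the next block. We chain independent blocks with roots at positions $0,W_d,2W_d,\dots$ and take the first root as the source. All lengths are at most $W_d$. The arcs leaving a node are scanned in a fixed order of their heads.

Dijkstra's algorithm scans the spine in order. A sink receives the labels $x_r=a(\nu_r)+q_r$ for $r=d,\dots,0$. By L2,

$$a(\nu_{r-1})<x_{r-1}<a(\nu_{r-1})+W_{r-1}\le x_r .$$

Hence each sink causes one INSERT and exactly $d$ calls of DECREASE. The heap never holds more than $N+1$ nodes.

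For example, let $P=d=2$, $W_1=16$, $W_2=128$, $p_{r,1}=W_{r-1}$ and $p_{r,2}=4W_{r-1}$. Figure 1 follows a sink with $q_2=50$ and $q_1=13$. Without its last two arcs, this sink would have to be returned between the spine nodes 24 and 64.

| spine node scanned | 0 | 16 | 18 | 24 | 64 | 66 | 72 |
|---|---|---|---|---|---|---|---|
| height | 2 | 1 | 0 | 0 | 1 | 0 | 0 |
| label of the sink | 50 | 29 | 29 | 25 | deleted | | |

*Figure 1. The labels of one sink.*

### 1.3. Reduction to a Search Problem

Fix integers $t\ge1$ and $S\ge0$, and let $T=Ndt$. Let $a$ be the position of a spine node of height $r\ge1$. A *search* is a deterministic procedure with one unknown label $x=a+q$, where $q$ is drawn from $Q_r$. All other labels are known to it. It starts with at most $S$ nonblank cells, which do not depend on $x$. It makes at most $T$ probes, of which at most $t$ involve $x$, and then guesses the stage of $q$.

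Probes that do not involve $x$ can still reveal something about it, since they may reach a cell that was written through $x$.

The *period* of a block lasts from the return of its root by DELETE-MIN until the return of the next root. The first period begins at the start of the computation, and the last ends at its end.

**Lemma 1.** *Suppose that every search errs with probability at least $1/4$. If a heap begins the period of a block with at most $S$ nonblank cells, then its expected number of probes in that period is at least $Ndt/8$.*

**Proof.** Fix the random bits of the heap, and let $Z$ be the number of probes in the period. Consider a sink $e$ and a height $r\ge1$. Call the pair $(e,r)$ *costly* if $Z>T$ or if more than $t$ probes of the period involve the label $x_r$ of $e$. We show that it is costly with probability at least $1/4$.

Fix all random choices except $q_r,\dots,q_1$ for $e$. This fixes $\nu_r$. Let $G(q)$ be the network in which $q_r=q$ and the arcs from $\nu_{r-1},\dots,\nu_0$ to $e$ are omitted. Run Dijkstra's algorithm on $G(q)$ from the start of the period, and stop at the first of the following events:

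1. The heap is about to make its $(T+1)$-st probe of the period.
2. The heap is about to make its $(t+1)$-st probe involving $x_r$.
3. DELETE-MIN returns $e$.

Guess the number of children of $\nu_r$ returned so far.

The arc from $\nu_r$ always improves the label of $e$, no later arc enters $e$, and no arc leaves it. Thus the run depends on $q$ only through the answers to probes, and we have defined a search.

The runs on $G(q)$ and on the full network coincide until $\nu_{r-1}$ has been returned, and $e$ is not returned before then. If $(e,r)$ is not costly, the search therefore does not stop before $\nu_{r-1}$ is returned. It does stop before the next child of $\nu_r$, if there is one, is returned, because $x_r$ is smaller than the position of that child. Hence the guess is correct whenever $(e,r)$ is not costly, which proves the claim.

The expected number of costly pairs is thus at least $Nd/4$. If $Z>T$, their number is $Nd<Z/t$. Otherwise it is at most $2Z/t$, since a probe involves at most two labels. Therefore $E[Z]\ge Ndt/8$. ∎

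The proof does not use the particular form of B1–B3. We take advantage of this in Section 4.

## 2. The Lower Bound for Bucket Heaps

We now construct a layout for which searching is hard. The origin of the square root can be seen in advance. With $d$ decreases per sink, a block has $2^{\Theta(d)}$ nodes when $t$ is constant. The heap can then afford tables that read $\Theta(d)$ bits in one probe. We must therefore hide each of the $d$ labels of a sink behind $\Theta(d)$ fresh bits, which takes $\Theta(d^2)$ bits in all.

### 2.1. A Layout with Separated Scales

Given $t$, $d$ and $S$, put

$$h=20t,\qquad P=2^h,\qquad R=S+T+2\lceil\log C\rceil+3,\qquad g=h+4+(t+2)\lceil\log R\rceil .$$

Suppose that $W_{r-1}$, a power of two, has been defined. Take a complete binary tree of height $h$, and let $\pi(v)\in\{1,\dots,2P-1\}$ be the preorder number of its vertex $v$. Define the *scale* of $v$ by

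$$s(v)=\log W_{r-1}+(2P-\pi(v))\,g,$$

and let $W_r=2^{s(\text{root})}$. Consequently,

$$\log W_d=1+d(2P-1)g\le 2Pdg. \tag{1}$$

Each vertex $v$ has an interval $I(v)$ of $2^{s(v)}$ integers. The root has $[0,W_r)$. If $I(v)$ starts at $l$, the intervals of its children start at $l+2^{s(v)-2}$ and $l+2^{s(v)-1}$.

Let $\mathrm{lo}(v)$ be the least scale in the subtree of $v$. The *band* of $v$ is the set of bit positions $J(v)=(\mathrm{lo}(v)-g,\ s(v)]$. It is the union of the sets $(s(w)-g,s(w)]$ over the vertices $w$ of that subtree. Since $g\ge3$, we have the following properties.

**S1.** The interval $I(v)$ starts at a multiple of its length.

**S2.** The intervals of two siblings are disjoint and lie in that of their parent. The same holds for their bands.

**S3.** The interval of a child is separated, by a gap at least as long as itself, from the interval of its sibling and from both ends of the interval of its parent.

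Number the leaves $1,\dots,P$ from left to right, and put $p_{r,j}=\min I(j)-W_{r-1}$. To draw from $Q_r$, choose a leaf $j$ uniformly, and then choose a member of $I(j)$ uniformly. Properties L1 and L2 follow from S1–S3, and the stage is $j$.

### 2.2. Analysis of a Search

**Lemma 2.** *If $W_d\le C$, then for this layout every search using probes B1–B3 errs with probability at least $1/4$.*

**Proof.** Translate all intervals by $a$. Since $a$ is a multiple of $W_r$, S1–S3 still hold. Choose $U$ uniformly from $[0,W_r)$, and define for every leaf $j$

$$X_j=\min I(j)+(U\bmod 2^{s(j)}).$$

The unknown $x$ is distributed as $X_j$ for a uniform leaf $j$ independent of $U$. For all leaves $j$ below a vertex $v$,

$$X_j\equiv U \pmod{2^{\mathrm{lo}(v)}}. \tag{2}$$

*Removing accidental collisions.* Regard each address as a function of $x$. It is either a constant or has the form $\lfloor(\varepsilon x+c)/2^i\rfloor$ with $\varepsilon=\pm1$, reduced modulo the table length if that is finite. We count the addresses of the initial nonblank cells among the addresses of every run.

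An *equation* is a statement $A=A'$, where $A$ and $A'$ are addresses in the same table, both occur in one run of the search, and at least one involves $x$. By the Appendix, there are at most $R^t$ different runs. Each has at most $t(S+T)\le R^2$ equations.

Call an equation *rare on $j$* if it holds for at most a fraction $2^{1-g}$ of the members of $I(j)$. Call $U$ *good* if, for every leaf $j$, no equation that is rare on $j$ holds at $X_j$. Then

$$\Pr[U\text{ is not good}]\le P\,R^{t+2}\,2^{1-g}\le 1/8. \tag{3}$$

*Revealing the leaf.* Fix a good $U$. We follow the search while revealing the path from the root to the random leaf $j$. Let $v$ be the last vertex revealed. Given what has been revealed, $j$ is uniform among the leaves below $v$. We abandon the process if $v$ becomes a leaf.

To *exclude a number* $c$ is to move $v$ down the path until $c\notin I(v)$. To *exclude a shift* $i$ is to move down until $i\notin J(v)$. By S2, each step ends an exclusion with probability at least $1/2$. An exclusion thus takes at most two steps in expectation.

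We maintain two invariants.

(i) The search has had the same run so far on all inputs $X_{j'}$ with $j'$ below $v$.

(ii) Every address so far is *flat*, meaning constant on $I(v)$, or *deep*, meaning that it involves $x$ and its shift satisfies $i+g\le\mathrm{lo}(v)$.

Both hold initially and survive a downward step. By (i), the next probe is the same for all leaves below $v$. If it involves $x$, we proceed as follows.

*Probe B1.* Exclude the zero of $z=\varepsilon x+c$, and take one further step. The sign of $z$ is now constant on $I(v)$. By S3, $|z|$ varies there by a factor less than two. Its number of digits is therefore monotone on $I(v)$ and takes at most two values. If it takes two, exclude the first point with the second value. The answer is now constant on $I(v)$. The expected number of steps is at most five.

*Probe B2.* Exclude the number with which $x$ is compared. By S1, the answer is then constant on $I(v)$.

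*Probe B3.* Exclude the shift $i$. Now either the address is deep or $i>s(v)$. In the latter case, $\lfloor(\varepsilon x+c)/2^i\rfloor$ is monotone on $I(v)$ and takes at most two values, and one more exclusion makes the address flat. This restores (ii) in at most four expected steps.

It remains to verify (i) after a table access, whether or not it involves $x$. Its answer is determined by the earlier run and by which earlier addresses equal the present one. It therefore suffices to show that each equation $A=A'$ among the addresses so far has the same truth value for all leaves below $v$. This is clear if both addresses are flat, so let $A$ be deep, with shift $i$ and sign $\varepsilon$.

*Case 1. The table has length at most $2^g$.* The address $A$ depends only on $x\bmod 2^{i+g}$. By (2), it has the same value for all leaves below $v$. So does $A'$, whether it is flat or deep.

*Case 2. $A'$ is deep, with the same shift and sign as $A$.* Before reduction modulo the table length, $A-A'$ depends only on $x\bmod 2^i$. Again (2) applies.

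*Case 3. Neither of these holds.* Here $A=A'$ implies $A\equiv A'\pmod{2^g}$. Let $x$ be uniform on $I(j')$ for a leaf $j'$ below $v$, so that its lowest $\mathrm{lo}(v)$ bits are independent and uniform. There are three possibilities.

(a) $A'$ is flat. Since $A\bmod 2^g$ is uniform, the congruence has probability $2^{-g}$.

(b) $A'$ is deep, with shift $i$ and sign $-\varepsilon$. Fix $x\bmod 2^i$, and let $V=\lfloor x/2^i\rfloor$. The congruence prescribes $2V$ modulo $2^g$, so it has probability at most $2^{1-g}$.

(c) $A'$ is deep, with shift $i'\ne i$. By symmetry assume $i<i'$. For $0\le k<g$, bit $k$ of $A'\bmod 2^g$ is the exclusive or of bit $i'+k$ of $x$ with a function of the lower bits of $x$. These lower bits also determine bits $0,\dots,k$ of $A$ and bits $0,\dots,k-1$ of $A'$. Each successive bit therefore agrees with conditional probability $1/2$, and the congruence has probability $2^{-g}$.

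In Case 3 the equation is thus rare on every leaf below $v$. Since $U$ is good, it is false for all of them. This establishes (i).

*The probability of success.* At most $t$ probes involve $x$, so the expected total number of downward steps is at most $5t=h/4$. By Markov's inequality, the process is abandoned with probability at most $1/4$. Otherwise, by (i), the search makes the same guess for at least two equally likely leaves. For good $U$ it is therefore correct with probability at most $1/4+(3/4)(1/2)=5/8$. By (3), it is correct with probability at most $3/4$ overall. ∎

### 2.3. Complexity of Dijkstra's Algorithm

**Lemma 3.** *For every constant $\kappa$ there is a constant $\gamma\ge1$ with the following property. If $t,d\ge1$ are integers and $\gamma d\,2^{21t}\le\lambda$, then there is a layout with $N=2^{20td}\le2^\lambda$ and $W_d\le C$ for which every bucket heap makes at least $Ndt/8$ expected probes in any period that it begins with at most $2^{\kappa\lambda}$ nonblank cells.*

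**Proof.** Use the layout of Section 2.1 with $S=\lfloor2^{\kappa\lambda}\rfloor$. The hypothesis gives $20td\le\lambda$, so $N\le2^\lambda$ and $T\le4^\lambda$. Hence $\log R=O(\lambda)$, and $g\le ct\lambda$ for a constant $c\ge1$ that depends only on $\kappa$. Take $\gamma=2c$. By (1),

$$\log W_d\le 2\cdot2^{20t}d\cdot ct\lambda\le\gamma d\,2^{21t}\lambda\le\log C .$$

Now apply Lemmas 2 and 1. ∎

**Theorem 1.** *For every compact bucket heap, deterministic or randomized, there is a network with at most $n$ nodes, at most $m$ arcs and lengths in $[0,C]$ on which Dijkstra's algorithm takes $\Omega(F(n,m,C))$ expected time.*

**Proof.** Scanning the arcs gives the bound $\Omega(m)$. Let $\kappa$ be the compactness constant, and take $\gamma$ from Lemma 3 for the constant $3\kappa$. Let $d=\lfloor m/n\rfloor$, and let $t$ be the largest positive integer with

$$\gamma d\,2^{21t}\le\lambda\qquad\text{and}\qquad 20td\le\log n-2 .$$

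If there is no such integer, then $\lambda=O(d)$ or $\log n=O(d)$. In that case $F=O(m)$, and we are done.

Otherwise $N\le n/4$. Chain $\lfloor n/(4N)\rfloor\ge n/(8N)$ blocks. The network has at most $n$ nodes and at most $dn\le m$ arcs. The heap holds at most $N+1$ nodes, so it has at most $(2\cdot2^\lambda+1)^\kappa\le2^{3\kappa\lambda}$ nonblank cells. By Lemma 3, the expected number of probes is at least $ndt/64\ge mt/128$. Some fixed network attains this expectation.

Since $t+1$ violates one of the two inequalities, either $\log(2+n\lambda/m)=O(t)$ or $n\log n=O(mt)$. In both cases $F=O(mt)$. ∎

We next consider bounds that depend on $C$ alone. Say that a heap has *costs* $(u,D)$, where $u\ge1$ and $D\ge2$, if on every network with lengths in $[0,C]$ its expected number of probes is at most $u$ per DECREASE plus $D$ per node. One block suffices here, so only the initial contents of the tables need to be restricted.

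**Theorem 2.** *If a bucket heap starts with $2^{O(\lambda)}$ nonblank cells and has costs $(u,D)$, then $D\ge\sqrt{\log C}\,/\,2^{O(u)}$.*

**Proof.** Let $t=\lceil16u\rceil$ and $d=\lfloor\lambda/(\gamma2^{21t})\rfloor$. If $d=0$, the claim is trivial. Otherwise, Lemma 3 applied to one block gives $2uNd\le uNd+3ND$. Hence $D\ge d/3$. ∎

Thus $u=O(1)$ forces $D=\Omega(\sqrt{\log C})$. To reach $D=(\log C)^{1/2-\epsilon}$, such a heap must spend $\Omega(\epsilon\log\log C)$ per DECREASE, which for fixed $\epsilon$ is the order of a full van Emde Boas update.

## 3. A Matching Upper Bound

The bound $O(m+n\lambda)$ already matches Theorem 1 when $m\ge n\lambda$. In this section we match it at every density. We combine the digit form of the radix heap (Ahuja et al. [1988], Section 5) with two known devices. One is a small heap for the smallest items, as in Cherkassky et al. [1999]. The other is binary search on prefix lengths over a sparse set of splitters, as in Willard [1983].

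All computation is counted in this section. Table accesses take constant time by direct addressing, or constant expected time by hashing. Let

$$K=\min\{\lceil m/n\rceil,\lceil\lambda\rceil\},\qquad \Delta=\lceil\log(C+1)/K\rceil,\qquad b=K+1,\qquad H=\lceil\Delta/b\rceil .$$

### 3.1. Levels and Indices

Let $\mu$ be the last label deleted, initially zero. All current labels lie in $[\mu,\mu+C]$. The *level* of a label $x$ is the least $k\in\{0,\dots,K\}$ with $\lfloor x/2^{k\Delta}\rfloor=\lfloor\mu/2^{k\Delta}\rfloor$, or $K+1$ if there is none. Its *digit* is $\lfloor x/2^{(k-1)\Delta}\rfloor\bmod2^\Delta$ if its level $k$ lies in $[1,K]$, and zero otherwise. Its *index* is the pair (level, digit). In lexicographic order, the index is a nondecreasing function of $x$.

Nodes with equal index form a *subbucket*, kept as a doubly linked list that is found by a table access. We also keep all nodes in an *index heap*, ordered by index. INSERT and DECREASE find the new level by searching downward, from $K+1$ and from the old level respectively, and update both structures.

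DELETE-MIN first finds a node of least index. If its level is positive, we scan its subbucket, set $\mu$ to the least label there, and update the indices of the nodes in that subbucket. Each of them moves to a lower level. For level $K+1$, this holds because $C<2^{K\Delta}$, so that all its labels have the same value of $\lfloor x/2^{K\Delta}\rfloor$. No other index changes. We then delete a node of least index, which now has label $\mu$.

Levels never increase. The index heap therefore receives $O(m+nK)$ insertions and decreases, and $O(n)$ requests to find or delete a minimum. The remaining work takes $O(m+nK)$ time.

### 3.2. The Index Heap

**Lemma 4.** *The index heap can be implemented with amortized time $O(1+\log H)$ for an insertion or decrease, and $O(K+\log H)$ for finding or deleting a minimum.*

**Proof.** Let $\tau=(H+1)2^{b+1}$. We keep a sorted list of indices, called *splitters*. Each splitter $\sigma$ has two unordered lists. EQUAL($\sigma$) holds the nodes of index $\sigma$. ABOVE($\sigma$) holds the nodes whose index is above $\sigma$ and below the next splitter, if any. The nodes below all splitters form the *front*, which is also stored in a Fibonacci heap. The front and each ABOVE list have fewer than $\tau$ nodes. A splitter is discarded when both its lists are empty.

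To locate an index among the splitters, write it as a string of $H+1$ characters of at most $b$ bits each. The level comes first, followed by the pieces of the digit. Store in tables all one-character extensions of the empty string and of every proper prefix of a splitter. Call a stored string *terminal* if its extensions are not stored.

Every index has exactly one terminal prefix. All indices with that prefix have the same greatest splitter not exceeding them, or have none, and we record this answer with the prefix. Binary search on the prefix length finds it in $O(1+\log H)$ accesses.

Adding or removing a splitter $\sigma$ affects only extensions of prefixes of $\sigma$ and of the next splitter. Indeed, the parent of a terminal string lying between these two is a prefix of one of them. If $\sigma$ is last, the parent of a terminal string beyond it is a prefix of $\sigma$. The update thus takes $O(\tau)$ time.

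The operations are as follows.

- An insertion locates the index and adds the node to the proper list or to the front. If the front or an ABOVE list reaches $\tau$ nodes, its median index becomes a new splitter. At most $\tau/2$ of the nodes lie strictly on either side of it. We redistribute them, and rebuild the Fibonacci heap if necessary, in $O(\tau)$ time.
- A decrease within the front is a Fibonacci heap operation. Any other node is removed from its list and inserted again.
- A minimum lies in the front if the front is nonempty, and otherwise in EQUAL($\sigma$) for the first splitter $\sigma$. If both are empty, we first make ABOVE($\sigma$) the front and discard $\sigma$, in $O(\tau)$ time. A deletion from the front takes $O(\log\tau)=O(K+\log H)$ amortized time.

Consider the sum of $\max\{0,\text{size}-\tau/2\}$ over the front and the ABOVE lists. It rises by at most one per insertion or decrease, never rises otherwise, and falls by $\tau/2$ when a splitter is created. Each splitter costs $O(\tau)$ to create and $O(\tau)$ to discard. These costs therefore add $O(1)$ to the amortized time of an insertion or decrease. ∎

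### 3.3. Complexity of the Algorithm

The structure is a bucket heap. Levels are found by B2. Two labels stored at the same level $k\le K$ agree from bit $k\Delta$ upward, so their indices can be compared by B2 and B1. A prefix of an index is a known level together with a bit field of the label, so it is looked up by B3, with one table for each level and prefix length. A new splitter is read in $H$ accesses to a table of $2^b$ cells holding their own addresses. We build that table at the first split.

There are $O(M+1)$ splitters and nonempty subbuckets at any time. The number of nonblank cells is thus $O((M+1)\tau)=(M+1)2^{O(\lambda)}$, and the heap is compact.

By Lemma 4, the total time is $O((m+nK)(1+\log H))$. We have $nK\le2m$ and $H=O(1+\lambda^2/K^2)$, so this is $O(m\log(2+n\lambda/m))$. Using an ordinary Fibonacci heap whenever $m+n\log n$ is smaller, we arrive at the following result.

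**Theorem 3.** *Dijkstra's algorithm can be implemented with a deterministic compact bucket heap in $O(F(n,m,C))$ time, counting each table access as one step.* ∎

For example, when $m/n=\lambda/\log\lambda$, the second and fourth lines of Table 1 both give $O(m\log\log C)$, whereas Theorem 3 gives $O(m\log\log\log C)$. Thorup's algorithm, which lies outside the class, takes linear time at this density.

## 4. Arbitrary Instructions on Two Labels

One may ask whether multiplication, masking or some other instruction would remove the obstacle. Fix any integer-valued function $f(x,y,c)$, which may depend on $C$. A *two-label heap* is defined as in Section 1.1, except that a probe accesses the cell with address $f(x,y,c)$ in a table of its choice. Here $x$ and $y$ are labels or zero, and $c$ is a word of $O(\log C)$ bits chosen by the heap. Since $c$ can contain an operation code, one function $f$ represents a whole instruction set.

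We use the following special case of a published result. Alice holds an $\ell$-bit integer $\xi$, and Bob holds a set $Y$ of $P$ such integers. They must find the largest member of $Y$ not exceeding $\xi$. We may assume $0\in Y$. In each round, Alice sends $\alpha$ bits and Bob sends $w\ge\ell$ bits.

**Fact** (Pătraşcu and Thorup [2006], Section 1.3, communication form). *Suppose that $\alpha\ge\max\{2\log P,\log w\}$ and $\ell\ge4\alpha$. A randomized protocol with error at most $1/3$ needs*

$$\Omega\left(\min\left\{\frac{\log P}{\log w},\ \frac{\log(\ell/\alpha)}{\log\big((\alpha/\log P)\log(\ell/\alpha)\big)}\right\}\right)$$

*rounds.*

**Theorem 4.** *If a two-label heap starts with $2^{O(\lambda)}$ nonblank cells and has costs $(u,D)$, then for all sufficiently large $C$,*

$$u=\Omega\left(\frac{\log\log C}{\log(D\log\log C)}\right).$$

**Proof.** Let $d=\lceil D\rceil$. Since $u\ge1$, we may assume $d\le\sqrt\lambda$. Let $S$ bound the initial number of nonblank cells, and put

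$$P=2^{\lceil\lambda/d\rceil},\qquad \ell=\lfloor(\log C-1)/d\rfloor-2 .$$

Then $N\le4^\lambda$. Choose $\alpha=\Theta(\lambda)$ with $2^\alpha\ge16(S+Nd\lambda)^2$, and let $w$ be a sufficiently large constant multiple of $\log C$. We have

$$\alpha/\log P=O(d),\qquad \log(\ell/\alpha)=\Theta(\log\lambda),\qquad \log P/\log w=\Omega(\sqrt\lambda/\log\lambda).$$

The Fact therefore gives a bound of $\Omega(\beta)$ rounds, where $\beta=\log\lambda/\log(d\log\lambda)$. We must show that $u=\Omega(\beta)$, and may assume that $\beta$ exceeds a large constant. By the minimax principle, there are an integer $t=\Omega(\beta)$ with $1\le t\le\lambda$ and a distribution on pairs $(\xi,Y)$ on which every protocol with $t+2$ rounds errs with probability at least $1/3$.

Each set $Y=\{0=y_1<\dots<y_P\}$ defines a layout. Put $W_r=2^{\ell+2}W_{r-1}$ and $p_{r,j}=(2y_j+1)W_{r-1}$ for $j\le P$. Let $Q_r$ be the distribution of $(2\xi+2)W_{r-1}$ given $Y$. Properties L1 and L2 hold, $W_d\le C$, and the stage identifies the predecessor of $\xi$. We use a single block, so all labels lie in $[0,C]$.

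Suppose that for every $Y$ some search errs with probability less than $1/4$. Bob, who knows $Y$, can simulate this search. He first sends $r$ and $a$, from which Alice computes $x$. For each probe involving $x$, he sends the other arguments of $f$ and their places. Alice replies with an $\alpha$-bit hash of the address, using a public random function. Bob hashes all other addresses himself, and treats two addresses in a table as equal when their hashes agree.

The true run has at most $S+T$ addresses, so the simulation departs from it with probability at most $(S+T)^22^{-\alpha}\le1/16$. We obtain a protocol with $t+2$ rounds and error less than $1/4+1/16<1/3$, a contradiction.

Hence, for some $Y$, every search errs with probability at least $1/4$. Lemma 1 gives

$$Ndt/8\le uNd+3ND\le4uNd,$$

and so $u\ge t/32$. ∎

For these heaps, $u=O(1)$ forces $D=(\log C)^{\Omega(1)}$. Conversely, $D=(\log\log C)^{O(1)}$ forces $u=\Omega(\log\log C/\log\log\log C)$. Thorup's heap has $u=O(1)$ and $D=O(\log\log C)$, and no choice of two-label instructions achieves that combination.

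## 5. Conclusions and Research Issues

We have determined, up to a constant factor, the complexity of Dijkstra's algorithm with compact bucket heaps. With constant-time decreases, the combination of a radix heap and a Fibonacci heap has the best possible dependence on $C$ in this class. Arbitrary instructions on two labels can at most change the exponent of $\log C$.

Theorem 4 does not identify that exponent, and it would be interesting to know the exact trade-off for two-label heaps. A second question is how the trade-off changes when one probe may involve a growing number of labels. An answer would connect the bounds proved here with those attained by packing.

## Appendix

A *run* of a search is its sequence of probes and answers.

**Lemma 5.** *If $W_d\le C$, a search using probes B1–B3 has at most $R^t$ different runs.*

**Proof.** We attach to each probe involving $x$ a *note* with at most $R$ possible values, and show that the notes determine the run.

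The unknown ranges over an interval of at most $C$ integers, aligned as in S1. A given probe of type B1 or B2 therefore has at most $2\lceil\log C\rceil+3$ possible answers. Its note is the rank of the actual answer among them.

For type B3, list the initial nonblank cells, then the accesses of the run that do not involve $x$, and then those that do. Accesses of each kind are listed in order of time. Call the entries of the first two kinds *known*. The note of an access involving $x$ names the first entry in the list that refers to the same cell, by its number as an initial cell or by its time. There are at most $S+T$ possibilities.

Now replay the search from the notes. To answer a table access, we need only decide which of the entries met so far refer to the same cell. For two known entries, we can compute both addresses. Two accesses involving $x$ refer to the same cell exactly when their notes agree. An access involving $x$ refers to the cell of a known entry met so far exactly when its note names a known entry, also met so far, with that cell. Thus every answer is determined. There are at most $t$ notes, and the lemma follows. ∎
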